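\documentclass[aip,showpacs]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bbold}
\usepackage{hyperref}

\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newcommand{\dd}{\text{d}}
\newcommand{\tr}{\text{tr}\,}
\newcommand{\id}{\mathbb{1}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\RE}{\text{Re}\,}
\newcommand{\IM}{\text{Im}\,}
\newcommand{\sgn}{\text{sgn}}
\newcommand{\Res}{\mathop{\text{Res}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Dependence of the Bulk Level Density on the Degree of
  Degeneracy in Correlated Real Wishart Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  A correlated real Wishart ensemble of $p\times n$ matrices has
  nearly the same level density as the ensemble of $lp\times ln$
  matrices in which every empirical eigenvalue is repeated $l$ times.
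  For even $l$ the empirical eigenvalues cause no square root
  singularities. We ask how the level density depends on $l$ exactly.
  We answer this in the bulk of the limiting spectrum, for any
  positive definite empirical correlation matrix and any $p\leq n$
  with $n\geq3$. The level density and the mean level staircase
  consist of a smooth part and a single harmonic in $l$, each with an
  expansion in $1/l$. Except at fewer than $p$ points, these
  expansions are Borel summable, and their sums are exact for every
  $l$, including $l=1$. The remainders are controlled by one local
  parameter $M$, uniformly over all ensembles, once $lM$ exceeds an
  absolute constant. Under this condition the mean staircase differs
  from the Mar\v{c}enko--Pastur prediction by less than a quarter of a
  level, and the constant $1/4$ is optimal. At all but finitely many
  bulk points, the non--degenerate ensemble is recovered exactly by a
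  linear extrapolation from the even degeneracies.
\end{abstract}

\pacs{05.45.Tp, 02.50.-r, 02.30.Mv}

\maketitle

\section{Introduction}

Whenever correlations are estimated from time series of finite length,
one has to know how the noise deforms the spectrum. The usual
reference for this purpose is the ensemble of
Wishart~\cite{Wishart,Muirhead}. Most data are real, and the real
ensemble is much harder to handle than the complex one, because each
eigenvalue of the empirical correlation matrix enters the relevant
integrals through a square root.

Wirtz, Kieburg and Guhr~\cite{WKG} proposed a way around this
difficulty. Let $C$ be a positive definite $p\times p$ matrix with
eigenvalues $\Lambda_1,\dots,\Lambda_p$. For $l\in\mathbb{N}$ they draw
a real $lp\times ln$ matrix $W$ from
\begin{align}
 P(W|C\otimes\id_l)\sim
 \exp\left(-\frac{ln}{2}\,\tr WW^T(C\otimes\id_l)^{-1}\right).
 \label{model}
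\end{align}
The ensemble of interest is $l=1$, while the square roots pair up for
even $l$. They argued by a saddle point approximation that the
statistics do not depend on $l$ to leading order in the matrix
dimension. In simulations they found good agreement between $l=1$ and
$l=2$ already for $p=12$.

Here we ask what the dependence on $l$ is \textit{exactly}, and whether
the even degeneracies can be made to yield the non--degenerate
ensemble itself. Throughout we assume
\begin{align}
 \gamma^2=p/n\leq1 \qquad\text{and}\qquad n\geq3,
\end{align}
and nothing about $C$ beyond positivity. We study the level density
$R^{(l)}(x)$ of $WW^T$, normalized to unity, and the mean staircase
$N^{(l)}(x)=lp\int_x^\infty R^{(l)}(t)\dd t$, which is the expected
number of levels above $x$. Their Mar\v{c}enko--Pastur
counterparts~\cite{MP,SC} for the given $p$, $n$ and $C$ are denoted by
$R(x)$ and $N(x)=p\int_x^\infty R(t)\dd t$. We call $x>0$ a
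\textit{bulk point} if $R(x)>0$. This includes the islands of $R$
around outliers.

Several pieces of the answer are known. Recher, Kieburg, Guhr and
Zirnbauer~\cite{RKG,RKGZ} expressed the level density for arbitrary $C$
by twofold integrals. Bai and Silverstein~\cite{BS} found the first
correction to the Mar\v{c}enko--Pastur law after integration against
an analytic test function, for $C$ of bounded norm. Without smoothing,
G\"otze and Tikhomirov~\cite{GT} bounded the error of the mean
staircase by a constant in the uncorrelated case. For correlated
ensembles, bounds that grow with the dimension are given in
Refs.~\cite{BHZ,Chouard,KY} under conditions on the spectrum of $C$.
The results of Refs.~\cite{BS,GT,BHZ,Chouard,KY} cover non--Gaussian
matrices, which ours do not. The first smooth and oscillating
corrections to the density at a given point were computed for the
classical ensembles without correlations by Kalisch and
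Braak~\cite{KB} and by Forrester, Frankel and Garoni~\cite{FFG}. We are
not aware of a pointwise expansion for correlated real ensembles, nor
of a resummation of one.

To each bulk point we attach two explicit numbers, a phase
$\vartheta(x)$ and a size $M(x)$, which obey
\begin{align}
 |\vartheta(x)|<\frac14
 \qquad\text{and}\qquad
 M(x)\geq\frac p2\,\bigl(\pi\gamma xR(x)\bigr)^4 .
 \label{Mlower}
\end{align}
The phase is the one of Ref.~\cite{BS}. If $lM$ exceeds an absolute
constant $M_0$, we prove that
\begin{align}
 N^{(l)}(x)=lN(x)+\vartheta+\frac{a_1}{l}+\frac{a_2}{l^2}
 -\frac{\sin 2\pi\bigl(lN(x)+\vartheta\bigr)}{8\pi(lM)^2}
 +\cO\left(\frac1{(lM)^3}\right),
 \label{intro}
\end{align}
where $a_1,a_2$ do not depend on $l$ and the implied constant is
absolute. The expansion continues to all orders, and the density has
one of the same form. In view of \eq{Mlower}, it applies to $l=1$
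wherever $\gamma xR(x)$ is large compared with $p^{-1/4}$. Under the
same condition $lM\geq M_0$ we obtain the sharp inequality
$|N^{(l)}(x)-lN(x)|<1/4$.

No condition on $M$ is needed for the resummation. At every bulk point
at which $N(x)$ is not an integer, the Borel sum of the expansion
equals $N^{(l)}(x)$ for all $l\geq1$. In particular, there are no
higher harmonics. If moreover $4N(x)$ is not an integer, we deduce that
$l=1$ can be extrapolated exactly from $l=2,4,6,\dots$, with weights
that depend only on the fractional part of $N(x)$.

Two ideas that we use are classical. Oscillations arise from a saddle
point at which the bosonic and the fermionic variables
differ~\cite{AA,KB}, and an integral along a complete path of steepest
descent is a Borel sum~\cite{BH}. What we add is a representation of
the staircase without singular denominators, and a control of the
paths that is uniform in $C$.

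In section~\ref{sec:rep} we derive this representation. The contours
are constructed in section~\ref{sec:contours}. The expansion, its
resummation and the bound of a quarter level are proved in
section~\ref{sec:bulk}. In section~\ref{sec:recover} we return to the
comparison of degenerate and non--degenerate ensembles, and
section~\ref{sec:concl} contains our conclusions. The coefficient $a_1$
is computed in appendix~\ref{app}.

\section{Integral Representation of the Staircase and the Density}
\label{sec:rep}

We collect some properties of the saddle point in
section~\ref{sec:saddle}. In section~\ref{sec:average} we perform the
ensemble average away from the spectrum, and in section~\ref{sec:cont}
we continue the result to a bulk point. The upper half--plane is
denoted by $\IH$. The letter $K$ stands for positive absolute constants
which may change from line to line. Constants implied by $\cO$ are
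absolute, too, unless we say that the ensemble is fixed.

\subsection{The saddle point}
\label{sec:saddle}

With principal branches on $\IH$ we define
\begin{align}
 S(u)=-nxu-n\ln u+\sum_{j=1}^p\ln(1+\Lambda_ju),
 \qquad h(u)=uS'(u).
\end{align}
This is $n$ times the leading scalar part of the Lagrangian in
Ref.~\cite{WKG}. We quote the following facts~\cite{MP,SC}. For
$x\in\IH$ the equation $S'(q)=0$ has a unique solution $q=q(x)$ in
$\IH$. It is the Stieltjes transform $\int\dd m(t)/(t-x)$ of the
probability measure $\dd m=(1-\gamma^2)\delta_0+\gamma^2R(t)\dd t$, and
it extends continuously to $x>0$.

Both $S(q(x))$ and $n\int\ln(t-x)\dd m(t)$ have the derivative $-nq$
with respect to $x$, and their difference tends to $n$ for
$x\to\imath\infty$. From now on $x$ is a bulk point. We then have
\begin{align}
 \eta:=\IM q=\pi\gamma^2R(x)>0,
 \qquad \IM S(q)=-\pi\bigl(n-N(x)\bigr).
 \label{ImS}
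\end{align}
We put $S_k=(u\partial_u)^kS(u)|_{u=q}$, so that $S_2=q^2S''(q)$, and
define
\begin{align}
 M=\eta^2|S''(q)|,\qquad \vartheta=\frac1{2\pi}\arg S_2 .
\end{align}

Let $\mu_j=1/\Lambda_j$. The rational function
$h(u)/[(u-q)(u-\bar q)]$ vanishes at infinity and has poles only at the
points $-\mu_j$. Its partial fraction decomposition reads
\begin{align}
 h(u)=-\frac{(u-q)(u-\bar q)}{u}\,\phi(u),\qquad
 \phi(u)=\sum_{j=1}^p\frac{c_ju}{u+\mu_j},\qquad
 c_j=\frac{\mu_j}{|q+\mu_j|^2}.
 \label{factor}
\end{align}
The function $\phi$ maps $\IH$ into itself. Since $|q+\mu_j|\geq\eta$,
we have
\begin{align}
 S_2=-2\imath\eta\,\phi(q),\qquad
 \IM\phi(q)=\eta\sum_jc_j^2,\qquad
 |\phi^{(k)}(q)|\leq\frac{k!}{\eta^k}\,\IM\phi(q)\quad(k\geq1).
 \label{phi}
\end{align}
Hence $\RE S_2=2\eta^2\sum_jc_j^2>0$, which gives $|\vartheta|<1/4$.
The limit $u\to\infty$ in \eq{factor} shows $\sum_jc_j=nx$, so that
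$\RE S_2\geq2(nx\eta)^2/p$. The equation $S'(q)=0$ implies
$\sum_j|q/(q+\mu_j)|^2=n$ and $\sum_jq/(q+\mu_j)=n(1+xq)$. The
Cauchy--Schwarz inequality then yields $|1+xq|\leq\gamma$, and thus
$|xq|\leq2$. Altogether $M\geq n^2(x\eta)^4/(2p)$, which is
\eq{Mlower}.

By \eq{factor}, $q$ is the only zero of $S'$ in $\IH$. The real zeros
are those of $\sum_jc_j/(u+\mu_j)$. They are negative, and $S''<0$ at
each of them.

\subsection{Performing the ensemble average}
\label{sec:average}

In this and the next subsection the ensemble is fixed. We may take $C$
diagonal. We put $\nu=ln\geq3$ and $X=\sqrt\nu\,W$, and we write
$\Lambda_i$, $i=1,\dots,lp$, for the variance in row $i$ of $X$. For
$y>0$ let
\begin{align}
 F(u)=e^{yu}u^{1-\nu}\prod_{i=1}^{lp}(1+\Lambda_iu),\qquad
 w(u)=F(u)^{-1/2},\qquad
 g(u)=\frac{uF'(u)}{F(u)},
\end{align}
and
\begin{align}
 H(u,v)=\frac{g(u)-g(v)}{u-v}
 =y+\sum_{i}\frac{\Lambda_i}{(1+\Lambda_iu)(1+\Lambda_iv)} .
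\end{align}
The product $F(v)H(u,v)$ is holomorphic in $v\neq0$. We introduce the
linear functional
\begin{align}
 \cI[f]=\int_0^\infty f(u)\varpi(u)\,\dd u,\qquad
 \varpi(u)=\Res_{v=0}\frac{F(v)H(u,v)}{uF(u)} .
 \label{functional}
\end{align}
In the language of supersymmetry, $u$ is a bosonic and $v$ the
fermionic eigenvalue. Differentiation verifies
\begin{align}
 \frac{F(v)H(u,v)}{uF(u)}
 =-\frac{\partial}{\partial u}\frac{F(v)}{F(u)(u-v)}
  -\frac{\partial}{\partial v}\frac{vF(v)}{uF(u)(u-v)} .
 \label{total}
\end{align}
Thus $\varpi=-\chi'$ with $\chi(u)=F(u)^{-1}\Res_{v=0}F(v)/(u-v)$. This
residue is the principal part of $F$ at the origin, evaluated at $u$.
Therefore $\chi(0)=1$ and $\chi(\infty)=0$. Moreover
$\partial_y\chi=-w^2\Res_{v=0}F$. We conclude that
\begin{align}
 \cI[1]=1,\qquad \partial_y\varpi=(w^2)'\Res_{v=0}F(v).
 \label{norm}
\end{align}
We apply $\cI$ to
\begin{align}
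 f_0(u)&=\ln F(u)+\frac{J(u)}{2w(u)},&
 J(u)&=\int_u^\infty\ln(t-u)\,\dd w(t)-\int_0^u\ln(u-t)\,\dd w(t),
 \label{f0}\\
 f_1(u)&=u+\frac{E(u)}{4w(u)},&
 E(u)&=\int_u^\infty w(t)\,\dd t-\int_0^uw(t)\,\dd t .
 \label{f1}
\end{align}
The integrals converge, because $\varpi/w$ is of order
$u^{(\nu-3)/2}$ at the origin and decays exponentially at infinity.

\begin{lemma}\label{lem:exact}
For $y>0$ we have
\begin{align}
 \left\langle\tr(y+X^TX)^{-1}\right\rangle=\cI[f_1],\qquad
 \left\langle\ln\det(y+X^TX)\right\rangle=\cI[f_0]+{\rm const},
 \label{exact}
\end{align}
with a real constant independent of $y$. Furthermore,
\begin{align}
 I_k[f]:=\int_0^\infty f\,(u^kw^2)'\,\dd u=0
 \label{orth}
\end{align}
for $f=f_0$ and $k=0,1,2$, and for $f=f_1$ and $k=0,1$.
\end{lemma}

The first formula is a variant of the result of Refs.~\cite{RKG,RKGZ}.
We derive it from the same generating function
$Z=\langle\det(\tilde y+X^TX)/\det(y+X^TX)\rangle$, but without
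anticommuting variables. A tilde indicates that $y$ is replaced by
$\tilde y>0$.

We write the inverse determinant as
$(2\pi)^{-\nu}\int\dd[Y]\exp(-\tr Y^T(y+X^TX)Y/2)$ with a real
$\nu\times2$ matrix $Y$. By orthogonal invariance we may assume
$YY^T=\text{diag}(u_1,u_2,0,\dots,0)$ with $u_1<u_2$. The measure
$(2\pi)^{-\nu}\dd[Y]$ becomes~\cite{Muirhead}
$(u_2-u_1)(u_1u_2)^{(\nu-3)/2}\dd u_1\dd u_2/[4(\nu-2)!]$. The term
which couples $X$ and $Y$ produces the factor
$\prod_{i,a}(1+\Lambda_iu_a)^{-1/2}$. It also changes the variance of
$X_{ia}$ to $\Lambda_i/(1+\Lambda_iu_a)$ in the columns $a=1,2$.

For independent centered entries, the Cauchy--Binet formula shows that
the mean of $\det(\tilde y+X^TX)$ is a sum over the partial matchings
between rows and columns, as in Ref.~\cite{GG}. A matched pair carries
its variance, and an unmatched column carries $\tilde y$. If the first
two columns occupy the set $B$ of rows, the other $\nu-2$ columns
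contribute
\begin{align}
 \sum_k\frac{(\nu-2)!\,\tilde y^{\nu-2-k}}{(\nu-2-k)!}\,
 e_k(\Lambda_i:i\notin B)
 =(\nu-2)!\Res_{v=0}\frac{\tilde F(v)}{\prod_{i\in B}(1+\Lambda_iv)},
\end{align}
where $e_k$ is the elementary symmetric polynomial. We abbreviate
$r_{ia}=\Lambda_i/[(1+\Lambda_iu_a)(1+\Lambda_iv)]$ and
$\tilde H_a=\tilde H(u_a,v)=\tilde y+\sum_ir_{ia}$, and obtain
\begin{align}
 Z=\frac14\int\limits_{0<u_1<u_2}\dd u_1\dd u_2\,
 \frac{w(u_1)w(u_2)}{u_1u_2}\,
 \Res_{v=0}\tilde F(v)\,(u_2-u_1)
 \Bigl[\tilde H_1\tilde H_2-\sum_ir_{i1}r_{i2}\Bigr].
\end{align}
The two terms satisfy
\begin{align}
 \begin{split}
 (u_2-u_1)\tilde H_1\tilde H_2&=\tilde H_1\tilde g(u_2)
 -\tilde H_2\tilde g(u_1)+\tilde g(v)(\tilde H_2-\tilde H_1),\\
 -(u_2-u_1)\sum_ir_{i1}r_{i2}&=\partial_v\bigl[v(\tilde H_2-\tilde H_1)\bigr].
 \end{split}
\end{align}
After multiplication by $\tilde F(v)$, the last term of the first line
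and the second line add up to
$\partial_v[v\tilde F(v)(\tilde H_2-\tilde H_1)]$, which has no residue.
In what remains, we integrate over the argument of $\tilde g$ with the
help of $\tilde g(t)w(t)/t=-2w'(t)+(\tilde y-y)w(t)$. This gives
\begin{align}
 Z=\int_0^\infty\tilde\varpi(u)\,e^{(\tilde y-y)u}
 \left(1+(\tilde y-y)\frac{E(u)}{4w(u)}\right)\dd u .
\end{align}
We differentiate at $\tilde y=y$ and use $\int\tilde\varpi\,\dd u=1$.
The result is the first formula in \eq{exact}.

Next, $\partial_y[w(t)/w(u)]=-(t-u)w(t)/[2w(u)]$, and an integration
by parts in \eq{f0} shows $\partial_yf_0=f_1$. We have
$I_0[f_0]=\int Jw'\dd u=0$, because the kernel $\sgn(t-u)\ln|t-u|$ is
antisymmetric. From $E'=-2w$ and $\int wE\,\dd u=0$ we find
$\int Ew'\dd u=2\int w^2\dd u$ and $\int uEw'\dd u=2\int uw^2\dd u$.
These relations give $I_0[f_1]=I_1[f_1]=0$. The identity
$\partial_yI_k[f_0]=I_k[f_1]-I_{k+1}[f_0]$ supplies the remaining two
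cases of \eq{orth}. Finally, \eq{norm} and $I_0[f_0]=0$ imply
$\partial_y\cI[f_0]=\cI[f_1]$. This proves the lemma.

\subsection{Continuation to the spectrum}
\label{sec:cont}

We lower $\arg y$ from $0$ to $-\pi$. At the same time we turn the ray
of integration from $\arg u=0$ to $\arg u=3\pi/4$, keeping
$\RE yu>0$. In \eq{f0}, the function $\ln(u-t)$ is continued along the
path from its principal value at $t=0$. The function $\ln(t-u)$ is
continued from $\ln t+\ln(1-u/t)$ at large $t$. With these conventions
$J$ and $E$ are holomorphic in $u\in\IH$. That $J$ does not depend on
how the paths approach $u$ is seen by integrating by parts against
$w(t)-w(u)$.

The identities $\cI[1]=1$, \eqref{exact} and \eqref{orth} persist under
this continuation. At $y=-\nu(x+\imath0)$ we have
\begin{align}
 F(u)=u\,e^{lS(u)},\qquad
 H(u,v)=l\,h[u,v],\qquad h[u,v]:=\frac{h(u)-h(v)}{u-v}.
\end{align}
The imaginary parts of the two averages in \eq{exact} become
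$\pi\gamma^2R^{(l)}(x)$ and $-\pi(\nu-N^{(l)}(x))$. Together with
\eq{ImS}, this represents the two deviations that we want to study,
\begin{align}
 D_l:=N^{(l)}(x)-lN(x)=\frac1\pi\IM\cI[f_0-lS(q)],\qquad
 \widehat D_l:=\frac{R^{(l)}(x)}{R(x)}-1=\frac1\eta\IM\cI[f_1-q].
 \label{dev}
\end{align}
The functions $J$ and $E$ are bounded near the origin and grow at most
logarithmically in the sector $3\pi/4\leq\arg u<\pi$. We may therefore
replace the ray by a path in $\IH$ which runs from $0$ to infinity and
eventually stays in that sector.

\section{Contours of Steepest Descent}
\label{sec:contours}

The contours for $u$ and $v$ are constructed in
sections~\ref{sec:boson} and~\ref{sec:fermion}, respectively. In
section~\ref{sec:gauss} we express the integrals in coordinates in
which their weight is Gaussian.

\subsection{The bosonic contour}
\label{sec:boson}

\begin{lemma}\label{lem:psi}
There is an absolute constant $c>0$ with the following property. Let
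$\varrho=cM$ and
\begin{align}
 \Omega=\{|\zeta|^2<2\varrho\}\cup
 \{\RE\zeta^2>0,\ |\IM\zeta^2|<\varrho\}.
\end{align}
There is an injective holomorphic map $\psi:\Omega\to\IH$ with
$\psi(0)=q$ and $S(\psi(\zeta))=S(q)+\zeta^2$. On the disc
$|\zeta|^2<2\varrho$ it obeys $|\psi-q|\leq\eta/2$ and
$|\psi'/\psi'(0)-1|\leq1/2$, where $|\psi'(0)|=\eta\sqrt{2/M}$.
\end{lemma}

Equations~\eqref{factor} and~\eqref{phi} give
$S(q+\eta z)-S(q)=\frac12\eta^2S''(q)z^2(1+\cO(z))$ for $|z|\leq1/2$.
Taking a square root and inverting, we obtain $\psi$ on the disc if $c$
is small enough.

We extend $\psi$ by solving $\dd u/\dd r=1/S'(u)$, starting from the
points $\psi(\zeta)$ with $\RE\zeta^2>0$. Along a solution $S$ increases
by the real amount $r$. The solution cannot reach $q$, and for bounded
$r$ it stays away from $0$, $\infty$ and the points $-\mu_j$, where
$|S|$ diverges. Suppose that it reaches a real point $u_*$ at finite
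$r$. Then $S'(u_*)=0$, since elsewhere the real axis is invariant under
the flow. But $S''(u_*)<0$, so the nearby points at which $S(u)-S(u_*)$
is real and negative all lie on the real axis. This is a contradiction.

Hence the solutions stay in $\IH$ for all $r>0$, and they define $\psi$
on $\Omega$. If $\psi(\zeta)=\psi(\zeta')$ with $\zeta\neq\zeta'$, then
$\zeta'=-\zeta$. The backward flow would carry this coincidence into
the disc, where $\psi$ is injective. This proves the lemma.

We now locate the curve $\Gamma=\psi(\IR)$. On a circle
$u=re^{\imath\theta}$ we have
\begin{align}
 \RE S=-nxr\cos\theta-n\ln r
 +\frac12\sum_j\ln\left(1+\Lambda_j^2r^2+2\Lambda_jr\cos\theta\right),
 \label{circle}
\end{align}
which is strictly concave in $\cos\theta$. Circles serve a similar
purpose in the complex ensemble~\cite{Shcherbina}. On the half--circle
$|u|=|q|$ the function $\RE S$ thus has its maximum at $q$, whereas it
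grows quadratically along $\Gamma$. It follows that $\Gamma$ crosses
this half--circle at $q$ and meets it nowhere else.

We choose the sign of $\zeta$ such that $|\psi(\zeta)|<|q|$ for
$\zeta<0$. Since $\RE S\to+\infty$ at fixed $\IM S$, we have $\psi\to0$
for $\zeta\to-\infty$, and $\psi\to\infty$ with $\arg\psi\to\pi$ for
$\zeta\to+\infty$. Thus $\Gamma$ is an admissible contour in \eq{dev}.
It cuts $\IH$ into a left part adjacent to the negative axis and a
right part adjacent to the positive axis.

We call a function of real $\zeta$ \textit{tame} if its modulus is at
most $\exp[K(1+\zeta^2/M)]$, and likewise for several variables. The
distance $d(\zeta)$ of a real point to $\partial\Omega$ is at least
$M/[K(\sqrt M+|\zeta|)]$. The Schwarz--Pick lemma and Bieberbach's
inequality~\cite{Duren} give
\begin{align}
 |\psi'|\leq2\,\IM\psi/d,\qquad |\psi''/\psi'|\leq4/d .
\end{align}
We integrate these bounds from $0$ to $\zeta$. Both
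$|\ln(\psi'(\zeta)/\psi'(0))|$ and the hyperbolic distance in $\IH$
from $q$ to $\psi(\zeta)$ are then at most $K(1+\zeta^2/M)$. For all
$u$ in a hyperbolic disc about $q$ with a radius of this size, the
quantities
\begin{align}
 \frac{u-q}{\eta},\qquad \frac{\eta}{\IM u},\qquad
 \left(\frac uq\right)^{\pm1},\qquad \frac{\phi(u)}{\phi(q)},\qquad
 \frac{\eta\,h(u)}{qM},\qquad \frac{\eta^2h'(u)}{qM}
 \label{tame}
\end{align}
are tame. For $\phi$ this holds because it contracts the hyperbolic
metric. For $h$ it then follows from \eq{factor} and
$M=2\eta^3|\phi(q)|/|q|^2$, and for $h'$ from Cauchy's estimate.

\subsection{Two fermionic contours}
\label{sec:fermion}

The residue in \eq{functional} may be computed along any path through
$\IH$ from the positive to the negative axis, closed by its mirror
image. We let $v=\psi(\imath\xi)$, so that $S(v)=S(q)-\xi^2$. For
increasing $\xi$ this path crosses $\Gamma$ from right to left. We
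complete it in two ways.

The \textit{truncated contour} uses $\xi^2\leq\varrho$. From each of
the two end points we follow the circle about the origin down to the
real axis. By the concavity of \eq{circle} we can choose the direction
such that $\RE S$ does not increase. On these arcs
\begin{align}
 \RE S(v)\leq\RE S(q)-\varrho,\qquad |v|\leq2|q| .
 \label{arcs}
\end{align}
They cannot meet $\Gamma$. Hence the arc in the right part ends on the
positive axis and the other one on the negative axis, as required.

The \textit{complete contour} is used when $N(x)$ is not an integer.
On the real axis $\IM S$ is a multiple of $\pi$, while by \eq{ImS}
$\IM S(q)$ is not. The flow $\dd v/\dd r=-1/S'(v)$ therefore continues
$\psi(\imath\xi)$ analytically within $\IH$ to all real $\xi$. As
$\RE S\to-\infty$, each end tends either to one of the points $-\mu_j$,
or to infinity with $\arg v\to0$. The first alternative can occur only
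in the left part, the second only in the right part. The path thus runs
from $+\infty$ to some $-\mu_j$. It is admissible because $F(v)$ decays
exponentially in the direction of the positive axis.

\subsection{Gaussian coordinates}
\label{sec:gauss}

We write $u=\psi(\zeta)$, $u'=\psi(\zeta')$ and $T=\ln\psi$. First we
identify the branches in \eq{f0}. Each logarithm there is
$\ln|\zeta'-\zeta|$ plus a continuous logarithm of
$(u'-u)/(\zeta'-\zeta)$. Take two points $u_-,u_+$ of $\Gamma$ with
negative and positive parameter, so that $|u_-|<|q|<|u_+|$. Both
conventions of section~\ref{sec:cont} assign the value
$\ln u_++\ln(1-u_-/u_+)$, with principal branches, to $\ln(u_+-u_-)$.
They therefore define one and the same branch on $\IR^2$. Letting
$u_\pm\to q$, we see that the resulting branch of
$\ln T'=\ln\psi'-\ln\psi$ has $|\IM\ln T'(0)|\leq\pi/2$. Since
$T'(0)^2=2/S_2$, we conclude
\begin{align}
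 \IM\ln T'(0)=-\pi\vartheta .
 \label{branch}
\end{align}

We have $w(u')/w(u)=e^{l(\zeta^2-\zeta'^2)/2}\sqrt{u/u'}$. An
integration by parts gives
\begin{align}
 \frac{J(u)}{w(u)}=-2\ln\psi'(\zeta)-\lim_{\varepsilon\to0}\Biggl[
 2\ln\varepsilon+\int\limits_{|\zeta'-\zeta|>\varepsilon}
 \sgn(\zeta'-\zeta)\,e^{l(\zeta^2-\zeta'^2)/2}
 \left(\frac1{\zeta'-\zeta}+\kappa\right)\dd\zeta'\Biggr],
\end{align}
where
\begin{align}
 \kappa(\zeta,\zeta')=
 \frac{T'(\zeta')}{2\sinh[(T(\zeta')-T(\zeta))/2]}-\frac1{\zeta'-\zeta}
\end{align}
is holomorphic on $\Omega\times\Omega$. The part of the limit without
$\kappa$ is real. Its derivative with respect to $s=\sqrt l\,\zeta$ is
$2\int_0^\infty\sinh(st)e^{-t^2/2}\dd t
=2e^{s^2/2}\int_0^se^{-t^2/2}\dd t$. We accordingly define the even
function
\begin{align}
 \Theta(s)=s^2-s^2\int_0^1\dd a\int_0^a\dd b\;e^{s^2(a^2-b^2)/2},
 \qquad \Theta'(s)=2s-e^{s^2/2}\int_0^se^{-t^2/2}\dd t .
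 \label{Theta}
\end{align}
Integration by parts yields the two values
\begin{align}
 \int_\IR s\,\Theta'(s)e^{-s^2}\dd s=0,\qquad
 \int_\IR s^3\Theta'(s)e^{-s^2}\dd s=-\sqrt\pi .
 \label{Thetamom}
\end{align}

Real constants drop out of \eq{dev} because $\cI[1]=1$. With
\eq{branch}, both deviations therefore take the same form,
\begin{align}
 D_l=\vartheta+\frac1\pi\IM\cI[f],\qquad \widehat D_l=\IM\cI[f],
 \label{dev2}
\end{align}
with
\begin{align}
 f=\epsilon\,\Theta(\sqrt l\,\zeta)+U(\zeta)
 +\int_\IR\sgn(\zeta'-\zeta)\,e^{l(\zeta^2-\zeta'^2)/2}\,
 V(\zeta,\zeta')\,\dd\zeta' .
 \label{f}
\end{align}
The ingredients are
\begin{align}
 \begin{aligned}
 \text{for }D_l:&\quad& \epsilon&=1,\quad&
 U&=-\ln\frac{T'(\zeta)}{T'(0)},\quad& V&=-\frac\kappa2,\\
 \text{for }\widehat D_l:&& \epsilon&=0,&
 U&=\frac{u-q}{\eta},& V&=\frac{\psi'(\zeta')}{4\eta}\sqrt{\frac u{u'}}\,.
 \end{aligned}
\end{align}
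The part $v=\psi(\imath\xi)$ of the fermionic contour contributes
$\cI_+$ to $\cI[f]$. By \eq{ImS}, its mirror image contributes
$e^{-2\pi\imath lN(x)}\cI_-$. Here
\begin{align}
 \cI_\pm=\frac l\pi\int\dd\zeta\,\dd\xi\;e^{-l(\zeta^2+\xi^2)}fA_\pm,
 \qquad
 A_+=\frac{v\,h[u,v]}{2u^2}\,\psi'(\zeta)\psi'(\imath\xi),\qquad
 A_-=\frac{\bar v\,h[u,\bar v]}{2u^2}\,\psi'(\zeta)
 \overline{\psi'(\imath\xi)} .
 \label{Ipm}
\end{align}
The functions $U$, $V$ and $A_\pm$ do not depend on $l$, and
$A_+(0,0)=1$.

\begin{lemma}\label{lem:amp}
The functions $U$, $\sqrt M\,V$ and $A_\pm$ are tame for real
$\zeta,\zeta'$ and $\xi^2\leq\varrho$. They extend holomorphically to
the polydisc $|\zeta|^2,|\zeta'|^2,|\xi|^2<3\varrho/2$ and are bounded
there by an absolute constant.
\end{lemma}

Except for $\kappa$, this follows from Lemma~\ref{lem:psi} and the
list~\eqref{tame}. In $A_+$ we use that $h[u,v]$ is an average of $h'$
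over a segment and that hyperbolic discs are convex. In $A_-$ we use
$|u-\bar v|\geq\eta/2$.

To bound $\kappa$, take a closed disc of radius $d$ about $\zeta'$
inside $\Omega$. The map $T$ is injective. For $\zeta\in\Omega$ with
$|\zeta-\zeta'|\geq d$, Koebe's theorem~\cite{Duren} therefore gives
$|T(\zeta)-T(\zeta')|\geq d|T'(\zeta')|/4$. As
$|2\sinh(z/2)|\geq2|z|/\pi$ for $|\IM z|\leq\pi$, we obtain
$|\kappa|\leq(2\pi+1)/d$. By the maximum principle this also holds for
$\zeta$ inside the disc, which completes the proof.

\section{Bulk Statistics at Arbitrary Degeneracy}
\label{sec:bulk}

The truncated contour leads to the uniform expansion in
section~\ref{sec:expansion}, and the complete contour to its
resummation in section~\ref{sec:borel}. In section~\ref{sec:quarter} we
deduce the bound of a quarter level.

\subsection{Uniform expansion}
\label{sec:expansion}

\begin{theorem}\label{thm:exp}
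There are absolute constants $K$ and $M_0$ such that the following
holds for all $p\leq n$ with $n\geq3$, all positive definite $C$ and all
bulk points $x$. There are real numbers $a_j$ and complex numbers
$b_j$, independent of $l$, such that
\begin{align}
 \left|D_l-\sum_{j=0}^{k-1}
 \frac{a_j+\IM\bigl(b_je^{-2\pi\imath lN(x)}\bigr)}{l^j}\right|
 \leq k!\left(\frac K{lM}\right)^k
 \label{expansion}
\end{align}
for all $k\geq1$ and all $l\in\mathbb N$ with $lM\geq M_0$. The first
coefficients are
\begin{align}
 a_0=\vartheta,\qquad
 a_1=\frac1{24\pi}\IM\left(\frac4{S_2}+\frac{5S_4}{S_2^2}
 -\frac{7S_3^2}{S_2^3}\right),\qquad
 b_0=b_1=0,\qquad b_2=\frac{e^{-2\pi\imath\vartheta}}{8\pi M^2}.
 \label{coeff}
\end{align}
The same estimate holds for $\widehat D_l$, with coefficients
$\hat a_j,\hat b_j$ which satisfy $\hat a_0=\hat b_0=\hat b_1=0$.
\end{theorem}

Choosing $k=\lfloor lM/K\rfloor$ makes the error exponentially small in
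$lM$.

We first show that the circular arcs are negligible. Let $v$ lie on one
of them or on its mirror image, and let $u=\psi(\zeta)\in\Gamma$. By
\eq{arcs}, $\RE S$ differs at these two points by at least $\varrho$. By
the list~\eqref{tame}, $\eta S'/M$ is tame on the disc of radius
$\IM u/2$ about $u$. Hence $\eta/(u-v)$ is tame, and so is
$(v-q)/(u-v)$. In particular $|v-q|\geq\eta/K$.

On the arcs we insert \eq{total}. Its second term integrates to values
at the four end points. In its first term we may replace
\begin{align}
 \frac1{u-v}\quad\longrightarrow\quad
 \frac1{u-v}\left(\frac{u-q}{v-q}\right)^{2+\epsilon}.
 \label{replace}
\end{align}
Indeed, the difference is a polynomial in $u$ of degree $1+\epsilon$,
which does not contribute because of \eq{orth}.

Now $|F(v)/F(u)|$ is at most $e^{-l\varrho-s^2}$ times a tame factor.
By Lemma~\ref{lem:amp}, $|f|$ is at most $(1+s^2)e^{s^2/2}$ times a
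tame factor if $M_0$ is large. The derivative with respect to $\zeta$
costs $l|\zeta|+M^{-1/2}$ times a tame factor. A circle has length at
most $2\pi r$ within a distance $r$ of $q$, so that
$\int\eta^{2+\epsilon}|v-q|^{-3-\epsilon}|\dd v|\leq K$. The arcs and
their end points thus contribute at most
\begin{align}
 Ke^{-l\varrho}\int_\IR(1+|s|)^3
 \exp\left(-\frac{s^2}2+\frac{Ks^2}{lM}\right)\dd s
 \leq Ke^{-clM}\leq k!\left(\frac K{lM}\right)^k .
\end{align}

In the remaining integrals we put
$(s,s',t)=\sqrt l\,(\zeta,\zeta',\xi)$,
\begin{align}
 \begin{split}
 \cI_\pm={}&\frac1\pi\int\dd s\,\dd t\;e^{-s^2-t^2}
 \bigl(\epsilon\,\Theta(s)+U\bigr)A_\pm\\
 &+\frac1{\pi\sqrt{lM}}\int\dd s\,\dd s'\dd t\;\sgn(s'-s)\,
 e^{-(s^2+s'^2)/2-t^2}\sqrt M\,VA_\pm .
 \end{split}
 \label{scaled}
\end{align}
We view $A_\pm$, $UA_\pm$ and $\sqrt M\,VA_\pm$ as functions of
$z=(s,s',t)/\sqrt{lM}$, with $s'$ omitted in the first line, and set
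them to zero for $\xi^2>\varrho$. By Lemma~\ref{lem:amp}, each differs
from its Taylor polynomial of degree $j-1$ by at most
$K^j|z|^je^{K|z|^2}$ for all real $z$. For small $|z|$ this is Cauchy's
estimate. Otherwise we bound the function and the polynomial
separately.

We take $j=2k$ in the first line of \eq{scaled} and $j=2k-1$ in the
second. For large $M_0$ the factor $e^{K|z|^2}$ is absorbed by the
Gaussian weights, and the remainders contribute at most $k!(K/lM)^k$.
The weights are even in the first line and odd in the second. The
Taylor polynomials therefore produce only integer powers of $1/l$, with
coefficients independent of $k$. This proves \eq{expansion} for $D_l$
and $\widehat D_l$.

Since $U(0)=0$ and $A_+(0,0)=1$, the constant term of $\cI_+$ is real.
Hence $a_0=\vartheta$ and $\hat a_0=0$. The next term is evaluated in
appendix~\ref{app}.

To find the first $b_j$ we fix the ensemble and let $l\to\infty$. The
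mirror image of the segment $\psi(\imath\xi)$ stays away from $\Gamma$.
We may thus use Eqs.~\eqref{total} and~\eqref{replace} on it, too, and
the end points give exponentially small terms. The factor
$(u-q)^{2+\epsilon}$ is of order $l^{-1-\epsilon/2}$, and the integral
over $v$ is of order $l^{-1/2}$. Thus the coefficients of $l^0$ and
$l^{-1}$ in $\cI_-$ vanish in both cases.

For the staircase the leading order has $f=\Theta(s)$,
$(u-q)^3=\psi'(0)^3s^3l^{-3/2}$ and $(v-q)^3(u-v)=-16\eta^4$. With
\eq{Thetamom} we obtain
\begin{align}
 \lim_{l\to\infty}l^2\cI_-
 =-\frac{\bar q\,\psi'(0)^3\,\overline{\psi'(0)}}{32\sqrt\pi\,q\,\eta^4}
 \int_\IR s^3\Theta'(s)e^{-s^2}\dd s
 =\frac{|\psi'(0)|^4}{32\eta^4}\,\frac{T'(0)}{\overline{T'(0)}}
 =\frac{e^{-2\pi\imath\vartheta}}{8M^2}.
\end{align}
This is $\pi b_2$, and Theorem~\ref{thm:exp} is proved.

\subsection{Exact resummation}
\label{sec:borel}

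We say that $\sum_ja_jl^{-j}$ has the \textit{Borel sum}
$a(l)=l\int_0^\infty e^{-lr}B(r)\dd r$ if three conditions hold. The
series $B(r)=\sum_ja_jr^j/j!$ converges near the origin, it continues
analytically along $[0,\infty)$, and the integral converges absolutely.

\begin{theorem}\label{thm:borel}
Let $p\leq n$ with $n\geq3$, let $C$ be positive definite, and let $x$
be a bulk point at which $N(x)$ is not an integer. Then the series
$\sum_ja_jl^{-j}$ and $\sum_jb_jl^{-j}$ constructed above have Borel
sums $a(l)$ and $b(l)$ for all real $l>2/n$. For every $l\in\mathbb N$,
\begin{align}
 N^{(l)}(x)=lN(x)+a(l)+\IM\left(b(l)\,e^{-2\pi\imath lN(x)}\right).
 \label{borel}
\end{align}
In the same way,
$R^{(l)}(x)/R(x)=1+\hat a(l)+\IM(\hat b(l)e^{-2\pi\imath lN(x)})$.
\end{theorem}

Since $N$ decreases strictly at every bulk point, at most $p-1$ points
are excluded.

We fix the ensemble and use the complete contour. Then
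$\cI[f]=\cI_++e^{-2\pi\imath lN(x)}\cI_-$ holds without remainder, where
$\xi$ in \eq{Ipm} now runs over $\IR$.

We first check convergence, using $\psi'(\zeta)=2\zeta/S'(u)$. For
$\zeta\to-\infty$ we have $h(u)\to-n$, and $|u|$ is of order
$e^{-\zeta^2/n}$. At the two ends which go to infinity we have
$S'\to-nx$, and $|u|$ and $|v|$ are of order $\zeta^2$ and $\xi^2$. At
the end $v\to-\mu_j$, the simple pole of
$h[u,v]=-nx+\sum_i\mu_i/[(u+\mu_i)(v+\mu_i)]$ is cancelled by the factor
$1/S'(v)$ in $\psi'(\imath\xi)$. Consequently $A_\pm$ and
$\partial_\zeta A_\pm$ are bounded by a polynomial times
$e^{\zeta^2/n}$, while $U$ and $V$ are bounded by polynomials. The
Gaussian factor in $\zeta$ is at worst $e^{-l\zeta^2/2}$. All integrals
therefore converge absolutely for real $l>2/n$.

By \eq{Theta}, the term with $\Theta$ is an average over
$\theta\in[1/2,1]$, with respect to a finite signed measure, of
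\begin{align}
 l^2\int\dd\zeta\,\dd\xi\;\zeta^2e^{-l(\theta\zeta^2+\xi^2)}A_\pm
 =\frac l{2\theta}\int\dd\zeta\,\dd\xi\;e^{-l(\theta\zeta^2+\xi^2)}\,
 \partial_\zeta(\zeta A_\pm).
\end{align}
Hence every term of $\cI_\pm$ has the form
$l\int_{\IR^d}e^{-lQ(z)}\sigma(z)G(z)\dd z$. Here $Q$ is a positive
quadratic form, and $G$ is real--analytic on $\IR^d$ and independent of
$l$. Either $d=2$ and $\sigma=1$, or $d=3$ and
$\sigma=\sgn(\zeta'-\zeta)$. Polar coordinates turn this term into
$l\int_0^\infty e^{-lr}B(r)\dd r$ with
\begin{align}
 B(r)=r^{d/2-1}\int_{Q(e)=1}\sigma(e)\,G(\sqrt r\,e)\,\dd\omega(e),
\end{align}
where the finite measure $\dd\omega$ is invariant under $e\to-e$.

In both cases the right hand side is an even real--analytic function of
$\sqrt r\in\IR$. It is therefore analytic in $r$ along $[0,\infty)$,
and this survives the average over the compact range of $\theta$. Its
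Taylor series arises from that of $G$, so it is the Borel transform of
the series found in section~\ref{sec:expansion}. With \eq{dev2} this
proves Theorem~\ref{thm:borel}.

\subsection{A quarter of a level}
\label{sec:quarter}

The phase $\vartheta$ comes arbitrarily close to $1/4$, so the
corrections might push $D_l$ beyond this value. We now show that for
large $lM$ they do not.

\begin{theorem}\label{thm:quarter}
If the absolute constant $M_0$ is large enough, then in the setting of
Theorem~\ref{thm:exp}
\begin{align}
 \left|N^{(l)}(x)-lN(x)\right|<\frac14
 \qquad\text{whenever}\qquad lM(x)\geq M_0 .
\end{align}
There is no choice of $p$, $n$ and $C$ for which $1/4$ can be replaced
by a smaller number.
\end{theorem}

Let $\delta=2\pi(1/4-|\vartheta|)$. By \eq{phi} we have
$\IM\phi(q)=|\phi(q)|\sin\delta$, and thus
$(u\partial_u)^k\phi/\phi=\cO(\delta|q|^k/\eta^k)$ at $u=q$ for $k=1,2$.
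Equation~\eqref{factor} reads $h=-(u+|q|^2/u-2\RE q)\phi$. The bracket
vanishes at $q$, and its first three derivatives with respect to $\ln u$
are $2\imath\eta$, $2\RE q$ and $2\imath\eta$ there. Leibniz' rule gives
\begin{align}
 \frac{S_3}{S_2}=-\imath\frac{\RE q}\eta
 +\cO\left(\frac{\delta|q|}\eta\right),\qquad
 \frac{S_4}{S_2}=1+\cO\left(\frac{\delta|q|^2}{\eta^2}\right).
\end{align}
We insert this and $1/S_2=\eta^2e^{-2\pi\imath\vartheta}/(|q|^2M)$ into
\eq{coeff},
\begin{align}
 24\pi Ma_1=-\left(7+\frac{2\eta^2}{|q|^2}\right)\sin2\pi\vartheta
 +\cO(\delta).
\end{align}
Suppose that $\vartheta\geq0$, so that
$\sin2\pi\vartheta=\cos\delta\geq1-\delta$. Equation~\eqref{expansion}
with $k=1$ and $k=2$ yields
\begin{align}
 -\frac K{lM}\leq D_l\leq\frac14-\frac\delta{2\pi}
 -\frac{7-K\delta}{24\pi lM}+\frac K{(lM)^2}.
\end{align}
For large $lM$ the term $-\delta/(2\pi)$ outweighs the one with
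$K\delta$, and the term with $-7$ outweighs the last one. Thus
$|D_l|<1/4$. The case $\vartheta<0$ is symmetric.

To see that the constant is optimal, consider the function
$-1/u+n^{-1}\sum_j1/(u+\mu_j)$ on $(-\min_j\mu_j,0)$. It has a positive
second derivative and diverges at both ends, so it has a
non--degenerate minimum $x_*$ at some $q_*$. For $x$ slightly below
$x_*$, the saddle point $q$ is non--real and close to $q_*$. Then
$\phi(q)$ approaches a negative number, and $\vartheta\to1/4$ by
\eq{phi}. Since $D_l\to\vartheta$ for $l\to\infty$ at each such $x$,
the claim follows.

\section{Recovering the Non--Degenerate Ensemble}
\label{sec:recover}

Theorem~\ref{thm:exp} determines the error of the approximation
proposed in Ref.~\cite{WKG}. At bulk points with $M\geq M_0$ it gives
\begin{align}
 N^{(1)}-\frac12N^{(2)}=\frac\vartheta2+\cO\left(\frac1M\right),\qquad
 R^{(1)}=R^{(2)}+\cO\left(\frac RM\right).
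\end{align}
The leading error of the staircase is thus below one eighth of a level.
Because the oscillations start at second order, simple combinations
are more accurate,
\begin{align}
 R^{(1)}=2R^{(2)}-R+\cO\left(\frac R{M^2}\right),\qquad
 N^{(1)}=3N^{(2)}-2N^{(4)}+3N+\cO\left(\frac1{M^2}\right).
\end{align}
With all even degeneracies at hand, the error can be removed, whatever
the size of $M$.

\begin{theorem}\label{thm:extra}
Let $\varphi\in(0,1)$ with $4\varphi\notin\mathbb Z$. There are real
weights $c_{kj}$, depending only on $\varphi$ and with finitely many of
them non--zero for each $k$, such that
\begin{align}
 D_1=\lim_{k\to\infty}\sum_{j\geq1}c_{kj}D_{2j},\qquad
 \widehat D_1=\lim_{k\to\infty}\sum_{j\geq1}c_{kj}\widehat D_{2j}
\end{align}
for all $p\leq n$ with $n\geq3$, all positive definite $C$, and all bulk
points at which $N(x)$ has the fractional part $\varphi$.
\end{theorem}

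Let $\Sigma$ be the union of the three segments from $0$ to the points
$1$ and $e^{\pm2\pi\imath\varphi}$. In the Borel integrals of \eq{borel}
we substitute $z=e^{-r}$ and $z=e^{-r\pm2\pi\imath\varphi}$. This gives
$D_l/l=\int_\Sigma z^l\dd\lambda(z)$ for all $l\in\mathbb N$, with a
complex measure $\lambda$ on $\Sigma\setminus\{0\}$. Since $3/4>2/n$, we
have $\int|z|^{3/4}|\dd\lambda|<\infty$. It thus suffices to find real
polynomials $P_k(t)=\sum_{j\geq1}2jc_{kj}t^j$ such that
\begin{align}
 \sup_{z\in\Sigma\setminus\{0\}}|z|^{-3/4}\,|P_k(z^2)-z|\to0 .
\end{align}

As $4\varphi\notin\mathbb Z$, the map $z\mapsto z^2$ is injective on
$\Sigma$. Its image is compact, has no interior and has a connected
complement. By Mergelyan's theorem~\cite{Rudin}, every continuous
function on $\Sigma$ is then a uniform limit of polynomials in $z^2$. We
apply this to $z^{-1}\min(1,k^2|z|^2)$ with accuracy $1/k$ and multiply
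by $z^2$. The supremum above is then at most $k^{-1/4}+k^{-1}$. Taking
the real parts of the coefficients does not increase it, because
$\Sigma$ is symmetric under complex conjugation. The argument for
$\widehat D_l$ is the same.

\section{Conclusions}
\label{sec:concl}

We have determined how the level density and the mean staircase of the
correlated real Wishart ensemble depend on the degree of degeneracy at
bulk points. First, apart from at most $p-1$ points, the dependence is
given exactly by one smooth and one oscillating Borel sum. The
expansion about infinite degeneracy thus contains the non--degenerate
ensemble, however small $p$ is.

Second, the accuracy of the truncated expansion is governed by the
single number $lM(x)$, once it exceeds an absolute constant. The aspect
ratio, the condition number of $C$ and the number of cuts enter the
error bounds only through $M$. In this regime the mean staircase stays
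within a quarter of a level of the Mar\v{c}enko--Pastur prediction.

Third, the use of even degeneracies proposed by Wirtz, Kieburg and
Guhr can be made exact for these two observables, at all but finitely
many bulk points. Our weights come from an approximation theorem, and
we make no claim about their numerical stability.

We have not computed $M_0$, and we do not know whether the bound $1/4$
also holds for small $lM$. The edges and the gaps of the spectrum, as
well as the higher correlation functions, are not treated here.

\appendix

\section{The First Correction to the Staircase}
\label{app}

We write $T(\zeta)=\ln q+\tau(\zeta+\alpha\zeta^2+\beta\zeta^3+\dots)$.
Inverting $\zeta^2=\sum_{k\geq2}S_k(T-\ln q)^k/k!$ gives
\begin{align}
 \tau^2=\frac2{S_2},\qquad \alpha^2=\frac{S_3^2}{18S_2^3},\qquad
 \beta=\frac52\alpha^2-\frac{S_4}{12S_2^2}.
 \label{invert}
\end{align}
With $h(u)=2\zeta/T'(\zeta)$ and $\Delta=T(\zeta)-T(\imath\xi)$,
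\eq{Ipm} becomes
\begin{align}
 A_+=\frac{\zeta T'(\imath\xi)-\imath\xi T'(\zeta)}{e^\Delta(e^\Delta-1)} .
\end{align}
Terms odd in $\xi$ do not contribute, and we omit them. To the required
orders we find
\begin{align}
 \begin{split}
 A_+&=1-\left(\alpha+\tfrac32\tau\right)\zeta
 +\left(\alpha^2-\beta+\tfrac{13}{12}\tau^2\right)(\zeta^2-\xi^2)+\dots,\\
 U&=-2\alpha\zeta+(2\alpha^2-3\beta)\zeta^2+\dots,\\
 -2V&=\alpha+\left(\beta-\alpha^2+\tfrac1{24}\tau^2\right)\zeta
 +\left(2\beta-\alpha^2-\tfrac1{24}\tau^2\right)\zeta'+\dots
 \end{split}
\end{align}
We collect the coefficient of $1/l$ in \eq{scaled}. The term with
$\Theta$ is proportional to $\int\Theta(s)(s^2-1/2)e^{-s^2}\dd s$, which
vanishes by \eq{Thetamom}. The term with $U$ contributes half the
coefficient of $\zeta^2$ in $UA_+$, that is
$2\alpha^2+\frac32\alpha\tau-\frac32\beta$. A linear term
$m\zeta+m'\zeta'$ in $VA_+$ contributes $2(m'-m)$, which here equals
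$-\alpha^2-\frac32\alpha\tau-\beta+\frac1{12}\tau^2$. By \eq{invert} the
sum is
\begin{align}
 \alpha^2-\frac52\beta+\frac{\tau^2}{12}
 =\frac1{24}\left(\frac4{S_2}+\frac{5S_4}{S_2^2}
 -\frac{7S_3^2}{S_2^3}\right).
\end{align}
Its imaginary part is $\pi a_1$, as stated in \eq{coeff}.

\end{document}
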